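\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}{\emph{Proof}. }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{The Fastest Consensus Rate of Common Linear Filters\\ under Multiplicative Measurement Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast integrator agents on a fixed unweighted graph can agree when each measurement of a neighbor carries an independent white noise of intensity $\sigma$ times the distance to that neighbor. Such noises cap the consensus gain, so a constant gain achieves at best a mean square rate of order $\lambda_2/\sigma^2$. We let all agents pass the sum of their relative measurements through the same linear time-invariant filter, and determine the best rate that can be guaranteed on all undirected graphs with algebraic connectivity $\lambda_2\ge\lambda$, where $0<\lambda\le1$. For each fixed filter order $n$, it has order $\sigma^{-2}\lambda^{(n+1)/(2n+1)}$. Over all orders, it has order $\sigma^{-2}\sqrt\lambda/\ln^2(e/\lambda)$. Explicit filters attain these orders and give unbiased mean square and strong consensus. With a staged start, agents that know $N$ and $\sigma$ and share a clock reduce their disagreement by a fixed factor in time $O(\sigma^2N\ln^2N)$ on every connected undirected graph with $N$ nodes. On a path with an even number of nodes, every linear protocol based on relative measurements needs time at least $\sigma^2N/8$. In the worst case over balanced digraphs, no common filter improves on the constant gain by more than a constant factor.
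\end{abstract}

\section{Introduction}

The speed of consensus governs the speed of many tasks in distributed coordination, such as rendezvous, formation keeping and clock synchronization. For continuous-time integrators with exact measurements, the usual protocol converges at a rate equal to the gain times the algebraic connectivity $\lambda_2$ of the network \cite{OM}. Any rate can then be obtained by raising the gain. Measurement noises remove this freedom. When they are additive, the gain has to decrease to zero \cite{HM,LZ}.

Ni and Li \cite{NL} studied noises whose intensities are proportional to the distances between agents. They showed that a small constant gain gives exponential mean square consensus on a fixed digraph with a spanning tree. For connected undirected graphs with $N$ agents and noise coefficient $\sigma$, Li, Wu and Zhang \cite{LWZ} proved that a gain gives mean square consensus exactly when it lies in $(0,N/((N-1)\sigma^2))$. They also found the best gain, under which the root mean square disagreement decays at the rate $N\lambda_2/(4(N-1)\sigma^2)$. Later work added delays \cite{ZLZ} and random graphs \cite{LW}, again for memoryless protocols. Thus a chain of $N$ agents with a common constant gain needs time of order $\sigma^2N^2$.

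The admissible protocols of \cite{NL}, however, may use the whole measurement history. Is the limit $\lambda_2/\sigma^2$ imposed by the noises, or only by the lack of memory? In noise-free discrete time, one momentum variable improves the dependence on $\lambda_2$ to $\sqrt{\lambda_2}$ \cite{MGS,Ol}. Even \emph{et al}.\ \cite{Even} obtained such an improvement for randomized gossip, where the two ends of an edge make exactly opposite updates. In the model of \cite{NL}, the two ends see independent noises. These noises do not cancel in the slow modes, and memory amplifies them.

In this paper, we answer the question for identical agents that apply a linear time-invariant filter to the sum of their relative measurements. Let $\rho_n(\lambda)$ be the best mean square rate that a filter with $n$ states can guarantee on all fixed unweighted undirected graphs with $\lambda_2\ge\lambda$. Our main result, Theorem \ref{main}, is that for $0<\lambda\le1$
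\[
\rho_n(\lambda)\asymp\frac{\lambda^{(n+1)/(2n+1)}}{\sigma^2},\qquad
\sup_n\rho_n(\lambda)\asymp\frac{\sqrt\lambda}{\sigma^2\ln^2(e/\lambda)} .
\]
The constants depend on $n$ in the first relation and are absolute in the second. So every additional state improves the exponent, along the sequence $1,\frac23,\frac35,\frac47,\dots$, and the square root is missed by exactly two logarithms. A staged version of our protocol, which uses a common clock, has consensus time $O(\sigma^2N\ln^2N)$ on every connected undirected graph. On a path this is within a factor $O(\ln^2N)$ of the best linear protocol, even among time-varying protocols designed separately for each agent. In the worst case over balanced digraphs, on the other hand, the constant gain of \cite{NL} is optimal among common filters up to a constant factor.

The closest methods come from stochastic gradient descent. There heavy-ball momentum can fail to accelerate \cite{Kid}, while a suitably tuned two-sequence method gives a partial acceleration \cite{Jain}. Yarotsky and Velikanov \cite{YV} described methods with linear memory by characteristic polynomials and a noise loop gain. Yarotsky \cite{Ya} then improved power-law convergence exponents by fractional-order memory, which he approximated by first-order filters with geometrically spaced poles. Our protocol uses this last idea, with different weights. Those two papers treat power-law spectra and polynomial convergence. They do not give exponential rates that hold on all graphs, or the best such rate for a given order. Mean square loop gains on circulant networks were computed by Wang and Elia \cite{WE}. Our converse results combine a loop gain with the omitted-value argument from Tannenbaum's solution of the gain margin problem \cite{Ta}.

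Section \ref{s2} states the model. Section \ref{s3} constructs the protocols for undirected networks, and Section \ref{s4} proves that they are optimal. Section \ref{s5} treats balanced digraphs. Two examples and some open questions follow in Sections \ref{s6} and \ref{s7}.

\section{Problem formulation}\label{s2}

There are $N\ge2$ agents $\dot x_i=u_i$, $x_i\in\mathbb R$, on a fixed digraph $G$ with $0$--$1$ weights and no loops. Let $\mathcal N_i$ be the set of neighbors that agent $i$ measures, and let $L$ be the Laplacian, so that $(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$. We call $G$ balanced if $1_N^TL=0$. In that case $\lambda_2$ denotes the second smallest eigenvalue of $(L+L^T)/2$.

As in \cite{NL}, agent $i$ receives $y_{ji}=x_j+\sigma_{ji}|x_j-x_i|\xi_{ji}$ for $j\in\mathcal N_i$, where $\xi_{ji}$ is a white noise. The integral $Y_{ji}$ of the relative measurement $y_{ji}-x_i$ satisfies the It\^o equation
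\begin{equation}\label{meas}
dY_{ji}=(x_j-x_i)\,dt+\sigma_{ji}|x_j-x_i|\,dW_{ji}.
\end{equation}
The $W_{ji}$, indexed by ordered pairs, are independent standard Brownian motions, and $0\le\sigma_{ji}\le\sigma$. Put $r_i=\sum_{j\in\mathcal N_i}Y_{ji}$.

\begin{definition}
A protocol of order $n\ge0$ is a system
\begin{equation}\label{prot}
dq_i=Aq_i\,dt+B_1\,dr_i,\qquad dx_i=B_2q_i\,dt+a\,dr_i,\qquad q_i(0)=0\in\mathbb R^n,
\end{equation}
with real constant coefficients that are the same for all agents. Its filter is $K(s)=a+B_2(sI-A)^{-1}B_1$.
\end{definition}

Order zero is the protocol of \cite{NL}. We do not require $A$ to be stable. The closed loop has Lipschitz coefficients, so it has a unique solution with locally bounded second moments.

From now on we measure time in units of $\sigma^2$, which means taking $\sigma=1$. To return to the original units, replace $K(s)$ by $\sigma^{-2}K(\sigma^2s)$ and divide all rates by $\sigma^2$. Write $\bar x=\frac1N\sum_ix_i$ and $\delta=x-\bar x1_N$.

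\begin{definition}
A protocol has rate $\gamma>0$ on $G$ if, when all $\sigma_{ji}=1$,
\[
\int_0^\infty e^{2\gamma t}E|\delta(t)|^2dt<\infty\quad\text{for every }x(0)\in\mathbb R^N .
\]
For $0<\lambda\le1$, let $\mathcal G_\lambda$ be the class of undirected graphs, of any size, with $\lambda_2\ge\lambda$. Let $\rho_n(\lambda)$ be the supremum of those $\gamma$ for which one protocol of order $n$ has rate $\gamma$ on every graph of $\mathcal G_\lambda$. Put $\rho_\infty(\lambda)=\sup_n\rho_n(\lambda)$.
\end{definition}

Following \cite{NL}, we speak of mean square (strong) consensus when all $x_i(t)$ converge in mean square (almost surely) to one random variable $x^*$. It is unbiased average consensus if moreover $Ex^*=\bar x(0)$ and $Var(x^*)<\infty$.

We shall use one moment identity throughout. By (\ref{meas}), $dr=-Lx\,dt+dM$, where $M_1,\dots,M_N$ are orthogonal martingales with
\[
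\frac{d}{dt}EM_i(t)^2=\nu_i(t):=\sum_{j\in\mathcal N_i}\sigma_{ji}^2E(x_j-x_i)^2 .
\]
For $\mu\in\mathbb C$, consider the system with scalar $x$
\begin{equation}\label{mode}
\dot x=B_2q-a\mu x,\qquad \dot q=Aq-\mu B_1x .
\end{equation}
Let $f_\mu$ and $h_\mu$ be the $x$-components of its solutions starting from $(x,q)=(1,0)$ and $(a,B_1)$. Their Laplace transforms are
\[
F_\mu(s)=\frac1{s+\mu K(s)},\qquad H_\mu(s)=K(s)F_\mu(s).
\]
Suppose $G$ is undirected and connected. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $L$, with orthonormal eigenvectors $\phi_k$, and put $\eta_k=\phi_k^Tx$. Variation of constants gives
\begin{equation}\label{voc}
\eta_k(t)=f_{\lambda_k}(t)\eta_k(0)+\int_0^th_{\lambda_k}(t-s)\,\phi_k^TdM(s).
\end{equation}
By the It\^o isometry,
\begin{equation}\label{mom}
E\eta_k(t)^2=f_{\lambda_k}(t)^2E\eta_k(0)^2+\sum_{i=1}^N\phi_k(i)^2\int_0^th_{\lambda_k}(t-s)^2\nu_i(s)\,ds .
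\end{equation}
Here $x(0)$ may be any square integrable random vector independent of the subsequent noises. Also $|\delta|^2=\sum_{k\ge2}\eta_k^2$, and
\begin{equation}\label{nu}
\nu(t):=\sum_i\nu_i(t)\le2Ex^TLx=2\sum_{k\ge2}\lambda_kE\eta_k(t)^2,
\end{equation}
with equality when all $\sigma_{ji}=1$.

We write $\|f\|_\gamma^2=\int_0^\infty e^{2\gamma t}|f(t)|^2dt$ and $\ii=\sqrt{-1}$. The letters $c,C$ denote positive absolute constants, which may change from line to line. In particular they do not depend on $a$, $n$, $\lambda$ or $G$. Constants $C_n$ may depend on $n$.

\section{Networks with Undirected Topology: Fast Protocols}\label{s3}

This section rests on the following assumption.

(\textbf{A1}). $G$ is undirected and connected, and $0\le\sigma_{ji}\le1$.

Given $n\ge1$, $0<\lambda\le1$ and $0<a\le1$, put
\[
\tau=\lambda^{-1/(4n+2)},\qquad v=\frac a{n^2\tau},\qquad \kappa_j=\sqrt\lambda\,\tau^{2(j-1)}\quad(1\le j\le n+1).
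\]
Note that $\kappa_{n+1}=1/\tau$. Let $p_j=v\kappa_j$, $b_1=v^2$, and $b_j=v^2/n$ for $2\le j\le n$. Our protocol adds $n$ leaky integrators to the constant gain:
\begin{equation}\label{design}
dq_{ij}=-p_jq_{ij}\,dt+dr_i\quad(1\le j\le n),\qquad dx_i=\sum_{j=1}^nb_jq_{ij}\,dt+a\,dr_i .
\end{equation}
Thus $K(s)=a+\sum_jb_j/(s+p_j)$, $\sum_jb_j\le2v^2$, and
\[
p_1=\frac a{n^2}\,\lambda^{(n+1)/(2n+1)} .
\]
For $\mu\ge0$ define
\begin{gather*}
R(\mu)=\re K(\ii v\sqrt\mu)=a+\frac{v\kappa_1}{\mu+\lambda}+\frac vn\sum_{j=2}^n\frac{\kappa_j}{\mu+\kappa_j^2},\\
m(\mu)=a^2+\frac{v^2}{\mu+\lambda},\qquad \gamma(\mu)=\frac{p_1\mu}{144(\mu+\lambda)} .
\end{gather*}
With $D=K(0)=R(0)$ we have
\begin{equation}\label{D}
a\le R(\mu)\le D,\qquad a+v/\sqrt\lambda\le D\le a+2v/\sqrt\lambda .
\end{equation}

Roughly speaking, the first integrator turns diffusion into waves of speed $v$. The other integrators damp these waves at all frequencies, just enough to keep the noises from building up.

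The first lemma says that no connected graph has many more slow modes than a path. Bounds of this kind are known \cite{LO}, and we include the short proof.

\begin{lemma}\label{res}
Under (A1), for every node $i$ and every $\kappa>0$,
\[
\sum_{k\ge2}\frac{\phi_k(i)^2}{\lambda_k+\kappa^2}\le\frac1\kappa .
\]
\end{lemma}

\pf Call the sum $S$ and let $\psi=\sum_{k\ge2}\phi_k(i)(\lambda_k+\kappa^2)^{-1}\phi_k$. Then $S=\psi(i)=\psi^TL\psi+\kappa^2|\psi|^2>0$. Since $\psi\perp1_N$, there is a simple path $i=i_0,\dots,i_l$ with $\psi(i_l)\le0$. With $z_j=\max\{\psi(i_j),0\}$, the Cauchy--Schwarz inequality gives
\[
S^2=\sum_{j<l}(z_j-z_{j+1})(z_j+z_{j+1})\le2|\psi|\sqrt{\psi^TL\psi}\le S/\kappa .
\]
Dividing by $S$ proves the claim. \eop

\begin{lemma}\label{sum}
Under (A1), for every node $i$,
\[
\sum_{k\ge2}\phi_k(i)^2\frac{m(\lambda_k)}{R(\lambda_k)}\le3a,\qquad \sum_{k\ge2}\phi_k(i)^2m(\lambda_k)\le3aD .
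\]
\end{lemma}

\pf Given $\mu>0$, let $j$ be the largest index in $\{1,\dots,n\}$ with $\kappa_j^2\le\mu$, or $j=1$ if there is none. The term of $(\mu+\lambda)R(\mu)$ with index $j$ is at least $v\kappa_j/(2n)$. If $j<n$, the term with index $j+1$ is at least $v\mu/(2n\kappa_{j+1})$. If $j=n$, this bound holds instead for the term $a(\mu+\lambda)$, because $a=n^2v/\kappa_{n+1}$. Hence, for all $\mu>0$,
\[
\frac{m(\mu)}{R(\mu)}\le a+2nv\sum_{j=1}^n\frac{\kappa_{j+1}}{\mu+\kappa_j\kappa_{j+1}} .
\]
Apply Lemma \ref{res} with $\kappa^2=\kappa_j\kappa_{j+1}$. The first sum in the statement is then at most $a+2n^2v\tau=3a$. The second bound follows from $R\le D$. \eop

\begin{lemma}\label{one}
For protocol (\ref{design}), let $\mu>0$ and $0\le\gamma\le\gamma(\mu)$. Then
\begin{equation}\label{l2}
\mu\|f_\mu\|_\gamma^2\le\frac C{R(\mu)},\qquad \mu\|h_\mu\|_\gamma^2\le\frac{Cm(\mu)}{R(\mu)},
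\end{equation}
and for all $t\ge0$,
\begin{equation}\label{linf}
|f_\mu(t)|\le1,\qquad e^{2\gamma t}f_\mu(t)^2\le C,\qquad e^{2\gamma t}h_\mu(t)^2\le Cm(\mu).
\end{equation}
\end{lemma}

\pf Let $\tilde K(s)=K(s-\gamma)=a+\sum_jb_j/(s+\tilde p_j)$, where $p_j/2\le\tilde p_j\le p_j$. For $\omega\ge0$, the function $\re\tilde K(\ii\omega)$ decreases and $\omega^2\re\tilde K(\ii\omega)$ increases. Also $|\tilde K(\ii\omega)|$ decreases. Indeed, after equal poles are merged, the sign changes of $\tilde K$ on the real axis show that $\tilde K(s)=a\prod_j(s+z_j)/(s+\tilde p_j)$ with $z_j>\tilde p_j$.

Let $\omega_0>0$ be the unique solution of $\omega_0=\mu|\tilde K(\ii\omega_0)|$, and put $d=\mu\re\tilde K(2\ii\omega_0)$. We claim that
\begin{equation}\label{cross}
\omega_0^2\le C\mu^2m(\mu),\qquad \omega_0\ge d\ge\mu R(\mu)/72\ge2\gamma .
\end{equation}
Put $\Omega=|\ii\omega_0+\tilde p_1|$. All terms of $\tilde K(\ii\omega_0)$ lie in one closed quadrant, so $\Omega\ge\omega_0\ge\mu v^2/\Omega$. Also $\Omega\ge v\sqrt\lambda/2$. Thus $\Omega^2\ge v^2(\mu+\lambda)/5$, and the first claim follows from $\omega_0/\mu\le a+2v^2/\Omega$.

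The bound $\omega_0\ge d$ follows from monotonicity. Since $\Omega\ge v\sqrt\mu$, we have $\omega_0\le a\mu+2v\sqrt\mu$. If $a\sqrt\mu\le v$, then $2\omega_0\le6v\sqrt\mu$, and
\[
d/\mu\ge\tfrac1{36}\re\tilde K(\ii v\sqrt\mu)\ge\tfrac1{72}R(\mu).
\]
If $a\sqrt\mu>v$, then $R(\mu)\le a+v/\sqrt\mu\le2a\le2d/\mu$. Finally $\mu R(\mu)\ge p_1\mu/(\mu+\lambda)=144\gamma(\mu)$. This proves (\ref{cross}).

The function $\tilde F=1/(s+\mu\tilde K)$ has no pole in $\re s\ge0$, because its denominator has positive real part there. We have
\begin{equation}\label{Fb}
|\tilde F(\ii\omega)|^{-1}\ge\max\{|\omega-\omega_0|,\,d\},\qquad\omega\ge0 .
\end{equation}
To see this, note that $|\ii\omega+\mu\tilde K|\ge\bigl|\omega-\mu|\tilde K|\bigr|\ge|\omega-\omega_0|$. The last quantity is at least $d$ when $\omega\ge2\omega_0$. When $\omega\le2\omega_0$, we have $\mu\re\tilde K(\ii\omega)\ge d$.

By the maximum principle, $\gamma|\tilde F|\le\gamma/d\le1/2$ in $\re s\ge0$. So $F_\mu(s-\gamma)=\tilde F/(1-\gamma\tilde F)$ has no pole there and has modulus at most $2|\tilde F|$. Parseval's identity and (\ref{Fb}) give $\|f_\mu\|_\gamma^2\le C/d$. On the imaginary axis,
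\[
\mu|\tilde K\tilde F|\le\omega_0|\tilde F|\quad(\omega\ge\omega_0),\qquad
\mu|\tilde K\tilde F|=|1-\ii\omega\tilde F|\le1+\omega_0|\tilde F|\quad(0\le\omega\le\omega_0).
\]
Therefore $\mu^2\|h_\mu\|_\gamma^2\le C(\omega_0+\omega_0^2/d)$, and (\ref{cross}) gives $\|h_\mu\|_\gamma^2\le Cm(\mu)/d$. This proves (\ref{l2}).

Along (\ref{mode}), the function $V=\mu x^2+\sum_jb_jq_j^2$ satisfies $\dot V=-2a\mu^2x^2-2\sum_jb_jp_jq_j^2$. Since $\gamma\le p_j$, we get $\frac d{dt}(e^{2\gamma t}V)\le2\gamma\mu e^{2\gamma t}x^2$. Hence
\[
e^{2\gamma t}x(t)^2\le V(0)/\mu+2\gamma\|x\|_\gamma^2 .
\]
For $x=f_\mu$ we have $V(0)=\mu$. Taking $\gamma=0$ gives the first bound of (\ref{linf}), and $2\gamma\le d$ gives the second. For $x=h_\mu$ we have $V(0)\le\mu a^2+2v^2$, which gives the third bound when $\mu\ge\lambda$. When $\mu<\lambda$, use $h_\mu=af_\mu+\sum_jb_je^{-p_jt}*f_\mu$ to get $e^{\gamma t}|h_\mu(t)|\le C\tilde K(0)\le C\sqrt{m(\mu)}$. \eop

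\begin{lemma}\label{loop}
There is an absolute constant $a_0\in(0,1]$ with the following property. Under (A1), if $a\le a_0$, $0\le\gamma\le\gamma(\lambda_2)$ and $0<T\le\infty$, then
\[
\int_0^Te^{2\gamma t}\nu(t)\,dt\le4\sum_{k\ge2}\lambda_kE\eta_k(0)^2\int_0^Te^{2\gamma t}f_{\lambda_k}(t)^2dt .
\]
\end{lemma}

\pf It suffices to treat $T<\infty$, when the left side $I$ is finite. Insert (\ref{mom}) in (\ref{nu}), multiply by $e^{2\gamma t}$ and integrate. By (\ref{l2}) and Lemma \ref{sum}, the convolution terms contribute at most
\[
2I\max_i\sum_{k\ge2}\phi_k(i)^2\lambda_k\|h_{\lambda_k}\|_\gamma^2\le CaI .
\]
Choose $a_0$ so that $Ca_0\le1/2$. \eop

\begin{theorem}\label{lti}
Assume (A1), and let $n\ge1$, $0<\lambda\le1$ and $0<a\le a_0$. Then protocol (\ref{design}) achieves unbiased mean square and strong average consensus. With $\gamma=\gamma(\lambda_2)$ and $Z=\sum_{k\ge2}\frac D{R(\lambda_k)}E\eta_k(0)^2$,
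\begin{equation}\label{ltib}
E|\delta(t)|^2\le CZe^{-2\gamma t},\qquad E(\bar x(t)-x^*)^2\le\frac{CDZ}{N^2}e^{-2\gamma t}.
\end{equation}
If $\lambda_2\ge\lambda$, then $\gamma\ge\frac a{288n^2}\lambda^{(n+1)/(2n+1)}$.
\end{theorem}

\pf Lemma \ref{loop} and (\ref{l2}) give $I:=\int_0^\infty e^{2\gamma t}\nu\,dt\le CZ/D$. Sum (\ref{mom}) over $k\ge2$, and use (\ref{linf}) and Lemma \ref{sum}:
\[
e^{2\gamma t}E|\delta(t)|^2\le CE|\delta(0)|^2+CaDI\le CZ .
\]
Formula (\ref{voc}) with $k=1$ reads
\begin{equation}\label{mean}
\bar x(t)=\bar x(0)+\frac1N\int_0^th_0(t-s)\,1_N^TdM(s),\qquad h_0(t)=D-\sum_j\frac{b_j}{p_j}e^{-p_jt}\in[0,D].
\end{equation}
The martingale $1_N^TM$ is bounded in $L^2$. Define $x^*=\bar x(0)+\frac DN1_N^TM(\infty)$, so that $x^*-\bar x(0)$ has mean zero. Then
\[
E(\bar x(t)-x^*)^2\le\frac{D^2}{N^2}\Big(\int_0^te^{-2p_1(t-s)}\nu(s)\,ds+\int_t^\infty\nu(s)\,ds\Big)\le\frac{D^2I}{N^2}e^{-2\gamma t}.
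\]
This proves (\ref{ltib}) and mean square consensus.

Since $p_j>\gamma$, the states $q_{ij}(t)=\int_0^te^{-p_j(t-s)}dr_i(s)$ have second moments $O(e^{-2\gamma t})$. So do the drift and diffusion coefficients of $x$. By Doob's inequality, $\sum_{l\ge0}E\sup_{l\le t\le l+1}|x(t)-x(l)|<\infty$. Hence $x(t)$ converges almost surely, and the limit must be $x^*1_N$. \eop

The protocol therefore remains stable when $\lambda$ overestimates $\lambda_2$. Its weakness is that $Z$ can be of order $(D/a)|\delta(0)|^2$ for rough initial states. We remove this loss by lengthening the memory gradually. Assume

(\textbf{A2}). $n^2\lambda^{n/(2n+1)}\le1$, or equivalently $v/\sqrt\lambda\ge a$.

When (A2) fails, $p_1<a\lambda$ and the filter gains nothing over a constant gain. Let $J\ge0$ be the largest integer such that $2^J\lambda$ satisfies (A2), and put $\lambda^{(l)}=2^{J-l}\lambda$ for $0\le l\le J$.

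In stage $l$ of the \emph{staged protocol}, the agents reset all $q_{ij}$ to zero and run (\ref{design}) with $\lambda^{(l)}$ in place of $\lambda$. We mark the quantities of that stage by an index $l$. Stage $l<J$ lasts for a time $T_l=\Lambda/p_1^{(l)}$, and stage $J$ lasts forever.

\begin{theorem}\label{staged}
There are absolute constants $a,\Lambda>0$ such that the following holds. Assume (A1), (A2) and $\lambda_2\ge\lambda$, and put $\gamma=\frac a{288n^2}\lambda^{(n+1)/(2n+1)}$. Then the staged protocol achieves unbiased mean square and strong average consensus, and for every $x(0)\in\mathbb R^N$ and $t\ge0$,
\begin{equation}\label{stb}
E|\delta(t)|^2\le Ce^{-2\gamma t}|\delta(0)|^2,\qquad Var(x^*)\le\frac{C\gamma}{\lambda N^2}|\delta(0)|^2 .
\end{equation}
\end{theorem}

\pf By (\ref{D}), (A2) and the maximality of $J$,
\begin{equation}\label{facts}
\frac{p_1^{(l)}}{\lambda^{(l)}}\le D_l\le\frac{3p_1^{(l)}}{\lambda^{(l)}},\qquad D_l\le3D_J,\qquad D_0\le5a .
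\end{equation}
Put $P_l(\mu)=D_l/R_l(\mu)\ge1$. Then $P_l(\mu)\le9$ for $\mu\le2\lambda^{(l)}$. Between consecutive stages, $v$ and each $\kappa_j$ change by a factor in $[2^{-1/2},1]$, so $P_{l+1}\le4P_l$. Define weights backwards by $Q_J=P_J$ and
\[
Q_l(\mu)=D_l\,\mu\int_0^{T_l}f_{l,\mu}(t)^2dt+f_{l,\mu}(T_l)^2\,Q_{l+1}(\mu).
\]

We claim that $Q_l\le CP_l$ for a suitable $\Lambda$. First let $\mu\ge\lambda^{(l)}$. By Lemma \ref{one}, the first term of $Q_l(\mu)$ is at most $CP_l(\mu)$, and $f_{l,\mu}(T_l)^2\le Ce^{-\Lambda/144}$. Fix $\Lambda$ so that this last bound is at most $1/8$. Since $\mu\ge\lambda^{(l+1)}$ and $P_{l+1}\le4P_l$, backward induction gives the claim in this case.

Next let $\mu<\lambda^{(l)}$ and $l<J$. Let $l'$ be the first later stage with $\lambda^{(l')}\le\mu$, or $l'=J$ if there is none. Then $\mu\le2\lambda^{(l')}$, so $Q_{l'}(\mu)\le C$. From $|f|\le1$ and (\ref{facts}),
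\[
Q_l(\mu)\le Q_{l'}(\mu)+\sum_{l\le j<l'}\frac{3\Lambda\mu}{\lambda^{(j)}}\le C+6\Lambda .
\]
This proves the claim, with constants independent of $a$.

Let $t_l$ be the starting time of stage $l$. Put $Z_l=\sum_{k\ge2}Q_l(\lambda_k)E\eta_k(t_l)^2$ and, for $l<J$, $I_l=\int_{t_l}^{t_{l+1}}\nu\,dt$. Apply (\ref{mom}) to stage $l$, together with (\ref{linf}), the bound $Q_{l+1}\le CD_l/R_l$ and Lemma \ref{sum}. Then use the definition of $Q_l$ and Lemma \ref{loop} with $\gamma=0$. This gives
\[
Z_{l+1}\le\sum_{k\ge2}f_{l,\lambda_k}(T_l)^2Q_{l+1}(\lambda_k)E\eta_k(t_l)^2+CaD_lI_l\le Z_l-\big(\tfrac14-Ca\big)D_lI_l .
\]
Fix $a\le a_0$ with $Ca\le1/8$. As $P_0\le D_0/a\le5$, we obtain
\begin{equation}\label{tel}
Z_J+\frac18\sum_{l<J}D_lI_l\le Z_0\le C|\delta(0)|^2 .
\end{equation}

For $t\le t_J$, formulas (\ref{mom}) and (\ref{linf}) and Lemma \ref{sum} give
\[
E|\delta(t)|^2\le|\delta(0)|^2+Ca\sum_{l<J}D_lI_l\le C|\delta(0)|^2 .
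\]
Moreover $\gamma t_J\le C$, because $p_1^{(l)}\ge\sqrt2\,p_1^{(l+1)}$. From time $t_J$ on, Theorem \ref{lti} applies with $Z=Z_J$. This proves convergence and the first bound in (\ref{stb}).

By (\ref{mean}), the increments of $\bar x$ over the stages are centered and orthogonal. Hence
\[
N^2\,Var(x^*)\le\sum_{l<J}D_l^2I_l+CD_JZ_J\le CD_J|\delta(0)|^2,
\]
by (\ref{facts}) and (\ref{tel}). Finally $D_J\le C\gamma/\lambda$. \eop

\begin{corollary}\label{cor}
For each $N\ge2$ there is one staged protocol such that, on every network of $N$ agents satisfying (A1), it achieves unbiased mean square and strong average consensus with
\[
E|\delta(t)|^2\le C\exp\Big(-\frac{ct}{N\ln^2N}\Big)|\delta(0)|^2,\qquad Var(x^*)\le\frac C{\ln^2N}\cdot\frac{|\delta(0)|^2}N .
\]
\end{corollary}

\pf Apply Lemma \ref{res} with $\kappa^2=\lambda_2$ at a node where $\phi_2(i)^2\ge1/N$. It gives $\lambda_2\ge\lambda:=1/(4N^2)$. Take $n=\lceil\frac12\ln N\rceil$. Then $n^3\le2N$, so $n^2\lambda^{1/3}\le1$ and (A2) holds. Also $1/e\le\lambda^{1/(4n+2)}\le1$. Hence the rate in Theorem \ref{staged} has order $1/(N\ln^2N)$. \eop

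\begin{remark}
The variance bound grows in proportion to the rate. When all $\sigma_{ji}=1$, a constant gain $a\le1/2$ has rate of order $a\lambda_2$ and variance of order $a|\delta(0)|^2/N^2$. Thus (\ref{stb}) extends this same exchange between speed and accuracy to the effective gain $\gamma/\lambda$, which can be far above the stability limit of constant gains.
\end{remark}

\section{Networks with Undirected Topology: Speed Limits}\label{s4}

In this section and the next, all $\sigma_{ji}=1$. For an arbitrary protocol (\ref{prot}), put
\[
g(s)=s/K(s),\qquad\Pi=\{s:\re s>-\gamma\},
\]
so that $H_\mu=1/(g+\mu)$. We use the Schwarz--Pick lemma in the following form: if $w$ is holomorphic with positive real part in $\re s>0$ and is real on $(0,\infty)$, then
\begin{equation}\label{SP}
y/z\le w(z)/w(y)\le z/y,\qquad0<y\le z .
\end{equation}

\begin{lemma}\label{nec}
Suppose a protocol has rate $\gamma$ on a digraph $G$.

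(a) If $\mu\ne0$ is an eigenvalue of $L$, then $g$ is a nonconstant rational function, $g(0)=0$, and $g\ne-\mu$ on $\Pi$.

(b) If $G$ is an undirected cycle or a single undirected edge, then $\frac2N\sum_{k\ge2}\lambda_k\|h_{\lambda_k}\|_\gamma^2\le1$.

(c) If $G$ is a single undirected edge, then $4(s+\gamma)\le(g(s)+2)^2$ for all $s\ge0$. In particular $\gamma\le1$.
\end{lemma}

\pf (a) Let $\psi^TL=\mu\psi^T$ with $\psi\ne0$. Then $\psi^T1_N=0$ and $E\psi^T\delta(t)=f_\mu(t)\psi^Tx(0)$. So $\|f_\mu\|_\gamma<\infty$, and $F_\mu$ has no pole in $\Pi$. At $s=0$ this forces $K(0)\ne0$, the value $\infty$ being allowed, and hence $g(0)=0$. Since $K$ is proper, $g(\infty)=\infty$. If $g(s_0)=-\mu$, then $s_0\ne0$ and $s_0+\mu K(s_0)=0$, so $s_0\notin\Pi$.

(b) By symmetry, each spectral projection of $L$ has a constant diagonal. So (\ref{mom}) and the equality in (\ref{nu}) give
\[
\nu\ge\Big(\frac2N\sum_{k\ge2}\lambda_kh_{\lambda_k}^2\Big)*\nu .
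\]
Multiply by $e^{2\gamma t}$ and integrate. The claim follows because $0<\int_0^\infty e^{2\gamma t}\nu\,dt<\infty$ when $\delta(0)\ne0$.

(c) Here $N=\lambda_2=2$, so $\|h_2\|_\gamma^2\le1/2$. By Cauchy--Schwarz, $H_2(s)^2\le\|h_2\|_\gamma^2/(2(s+\gamma))\le1/(4(s+\gamma))$. \eop

\begin{lemma}\label{dense}
For $0<\lambda\le1$, the closure of the set of Laplacian eigenvalues of graphs in $\mathcal G_\lambda$ contains $[4\lambda,\infty)$.
\end{lemma}

\pf Join every node of a cycle to every node of a complete graph with $k\ge1$ nodes. The resulting graph $X$ has $\lambda_2\ge1$. Its spectrum contains the nonzero eigenvalues of the cycle shifted by $k$. So the eigenvalues of such graphs are dense in $[1,\infty)$.

Now make each node of $X$ the first node of its own path with $\ell$ nodes. Let $L_\ell$ be the Laplacian of this path. The spectrum of the new graph is the union of the spectra of $L_\ell+\theta e_1e_1^T$ over the eigenvalues $\theta$ of $X$.

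The smallest eigenvalue of $L_\ell+\theta e_1e_1^T$ is continuous and nondecreasing in $\theta$. At $\theta=1$ it equals $\mu_\ell:=4\sin^2\frac\pi{4\ell+2}$. As $\theta\to\infty$ it tends to $\mu_{\ell-1}$, where we set $\mu_0=\infty$, because deleting the first row and column leaves $L_{\ell-1}+e_1e_1^T$. For $\theta=0$, the nonzero eigenvalues are at least $4\sin^2\frac\pi{2\ell}\ge\mu_\ell$.

Hence the new graphs have $\lambda_2\ge\mu_\ell$, and their eigenvalues are dense in $[\mu_\ell,\mu_{\ell-1})$. Use all $\ell$ with $\mu_\ell\ge\lambda$, noting that $\mu_1=1$. The last such $\ell$ has $\mu_\ell\le4\mu_{\ell+1}<4\lambda$. \eop

The next lemma turns both constraints into statements about one function with positive real part.

\begin{lemma}\label{root}
Let $\varepsilon=2\sqrt\lambda\le1/10$, and suppose a protocol has rate $\gamma$ on every graph of $\mathcal G_\lambda$. Then $\Psi(s)=g(s-\gamma)+\varepsilon^2$ is holomorphic in $\re s>0$ and omits $(-\infty,0]$ there. Its principal square root $w$ has positive real part, $w(\gamma)=\varepsilon$, and its boundary values satisfy
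\begin{equation}\label{cost}
\int_{\{\omega>0:\,|w(\ii\omega)|\le1\}}\frac{d\omega}{\re w(\ii\omega)+\varepsilon}\le C .
\end{equation}
\end{lemma}

\pf The set $g(\Pi)$ is open in the Riemann sphere. By Lemmas \ref{nec}(a) and \ref{dense}, it therefore misses $(-\infty,-4\lambda]$ and $\infty$. This proves everything except (\ref{cost}). Since $\Psi$ is rational, $w$ extends continuously to the imaginary axis outside a finite set.

Take the cycle with $N=\lfloor8/\varepsilon\rfloor$ nodes. It has $\lambda_2=4\sin^2(\pi/N)\ge16/N^2\ge\lambda$. The square roots $2\sin(\pi k/N)$ of its eigenvalues cut $[0,2]$ into pieces of length at most $2\pi/N<\varepsilon$.

Fix $\omega$ with $|w(\ii\omega)|\le1$. Write $w(\ii\omega)=\alpha\pm\ii y$ with $\alpha,y\ge0$, and put $\Delta=\alpha+8\varepsilon$. The interval $[y+\Delta/4,\,y+\Delta/2]$ lies in $(0,2)$ and has length at least $2\varepsilon$. So it contains at least $\Delta/(8\varepsilon)\ge N\Delta/64$ of the square roots. For each such root $\chi$ we have $\alpha\le\Delta\le4\chi$, and
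\[
|g(\ii\omega-\gamma)+\chi^2|\le|w+\ii\chi|\,|w-\ii\chi|+\varepsilon^2\le(\alpha+\Delta/2)(\alpha+2\chi)+\varepsilon^2\le10\Delta\chi .
\]
Hence
\[
\frac1N\sum_{k\ge2}\frac{\lambda_k}{|g(\ii\omega-\gamma)+\lambda_k|^2}\ge\frac1{6400\,\Delta}.
\]
By Parseval's identity and Lemma \ref{nec}(b), the integral of the left side over $\omega>0$ is at most $\pi/2$. \eop

\begin{theorem}\label{main}
For $0<\lambda\le1$ and every $n\ge0$,
\begin{equation}\label{mainn}
\frac c{(n+1)^2}\,\lambda^{\frac{n+1}{2n+1}}\le\rho_n(\lambda)\le C_n\,\lambda^{\frac{n+1}{2n+1}} .
\end{equation}
Moreover,
\begin{equation}\label{maininf}
\frac{c\sqrt\lambda}{\ln^2(e/\lambda)}\le\rho_\infty(\lambda)\le\frac{C\sqrt\lambda}{\ln^2(e/\lambda)} .
\end{equation}
\end{theorem}

\pf \emph{Lower bounds.} For the constant gain $a=1/2$ on any balanced digraph, It\^o's formula gives, as in \cite{NL,LWZ},
\begin{equation}\label{static}
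\frac d{dt}E|\delta|^2\le-2a(1-a)Ex^TLx\le-\frac{\lambda_2}2E|\delta|^2 .
\end{equation}
So $\rho_0(\lambda)\ge\lambda/4$. For $n\ge1$, use Theorem \ref{lti} with $a=a_0$. For (\ref{maininf}), take $n=\lceil\ln(e/\lambda)\rceil$, so that $\lambda^{1/(4n+2)}\ge e^{-1/4}$.

For the upper bounds, let a protocol have rate $\gamma$ on all of $\mathcal G_\lambda$. Lemma \ref{nec}(c) gives $\gamma\le1$. So we may assume that $\varepsilon=2\sqrt\lambda$ is below any fixed constant, which may depend on $n$ in the case of (\ref{mainn}). Take $\Psi$ and $w$ from Lemma \ref{root}, and put $\beta=\gamma/\varepsilon$.

\emph{Upper bound in (\ref{maininf}).} The function
\[
u=\re\frac w{1+w}=\frac{\re w+|w|^2}{|1+w|^2}
\]
is harmonic in $\re s>0$, with values in $(0,1)$ and $u(\gamma)\le\varepsilon$. The Poisson formula at the point $\gamma$ gives
\[
\int_\gamma^\beta\frac{u(\ii\omega)+\varepsilon}{\omega^2}\,d\omega\le\frac2\gamma\int_{\mathbb R}\frac{\gamma\,u(\ii\omega)}{\gamma^2+\omega^2}\,d\omega+\frac\varepsilon\gamma\le\frac{2\pi+1}\beta .
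\]
We have $u\ge\frac14\re w$ where $|w|\le1$, and $u\ge\frac12$ elsewhere. So (\ref{cost}) gives
\[
\int_\gamma^\beta\frac{d\omega}{u(\ii\omega)+\varepsilon}\le C+2\beta .
\]
By Cauchy--Schwarz,
\[
\ln^2(1/\varepsilon)=\Big(\int_\gamma^\beta\frac{d\omega}\omega\Big)^2\le C\Big(1+\frac1\beta\Big).
\]
For small $\varepsilon$ this yields $\beta\le C/\ln^2(1/\varepsilon)$, which is the claim.

\emph{Upper bound in (\ref{mainn}).} Now $\Psi$ is a real rational function with at most $n+1$ zeros and at most $n$ poles in $\mathbb C$, counted with multiplicity. On the positive axis, $w$ is positive and tends to infinity. So there is an interval $[s_0,s_1]\subset[\gamma,\infty)$ on which $\varepsilon\le w\le\frac12$, with $w(s_0)=\varepsilon$ and $w(s_1)=\frac12$. By (\ref{SP}), the function $B(s)=s/w(s)$ is nondecreasing, and thus $B\ge\beta$ on this interval.

Cut $[s_0,s_1]$ at the moduli of the zeros and poles of $\Psi$. This gives at most $2n+2$ pieces $[y,z]$. For each piece put $U=w(z)/w(y)$. The product of these ratios is $1/(2\varepsilon)$, and each satisfies $U\le z/y$ by (\ref{SP}). Let $\Gamma=16(2n+1)$, and call a piece long if $z\ge4\Gamma^2y$. A piece that is not long has $U\le C_n$.

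For a long piece, let $d$ be the number of zeros minus the number of poles of $\Psi$ in $|s|\le y$. Then $\Psi$ is a real multiple of $s^d$ times at most $2n+1$ factors. Each factor has the form $(1-\zeta/s)^{\pm1}$ with $|\zeta|\le y$, or $(1-s/\zeta)^{\pm1}$ with $|\zeta|\ge z$. Hence, in the annulus $\Gamma y\le|s|\le z/\Gamma$,
\begin{equation}\label{ann}
\Psi(s)=bs^d(1+\vartheta(s)),\qquad|\vartheta(s)|\le\frac\Gamma4\Big(\frac y{|s|}+\frac{|s|}z\Big)\le\frac12 .
\end{equation}
Here $b>0$, since $\Psi>0$ on the positive axis. Along a quarter circle from that axis, $|\arg\Psi|<\pi$ and $|\arg(1+\vartheta)|\le\pi/6$. This forces $d\le2$. Also $|w(\ii\omega)|\le\sqrt3\,w(\omega)<1$ for $\Gamma y\le\omega\le z/\Gamma$, so all these frequencies count in (\ref{cost}).

Suppose first that $d\le1$. For $z/(2\Gamma)\le\omega\le z/\Gamma$, we have $\re w(\ii\omega)+\varepsilon\le3w(\omega)\le C_nw(z)$ by (\ref{SP}). So (\ref{cost}) gives $B(z)\le C_n$. By (\ref{SP}) and (\ref{ann}),
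\[
U^2\le C_n\frac zy=C_nU\frac{B(z)}{B(y)},\qquad\text{so}\qquad U\le C_n\frac{B(z)}{B(y)} .
\]
Since $B$ is nondecreasing, the product of $U$ over all long pieces with $d\le1$ is at most $C_n\max\{1,1/\beta\}$.

Suppose next that $d=2$. The range $\sqrt{yz}\le\omega\le2\sqrt{yz}$ lies in the annulus. There $w(\ii\omega)=\pm\ii\sqrt b\,\omega\sqrt{1+\vartheta}$ with $|\vartheta|\le C_n\sqrt{y/z}$. Therefore
\[
\re w(\ii\omega)\le C_n\sqrt b\,y\le C_nw(\Gamma y)\le C_nw(y).
\]
As $\varepsilon\le w(y)$, inequality (\ref{cost}) gives $\sqrt{yz}/w(y)\le C_n$. Thus
\[
U\le z/y\le C_n/B(y)^2\le C_n/\beta^2 .
\]
There are at most $n$ such pieces. Indeed, the first needs two zeros in $|s|\le y$. In passing from one such piece to the next we cross at least one zero or pole, and since $d$ is unchanged we cross at least one zero.

Multiplying over all pieces, we obtain $1/(2\varepsilon)\le C_n\max\{1,1/\beta\}^{2n+1}$. For small $\varepsilon$ this gives $\beta\le C_n\varepsilon^{1/(2n+1)}$. Hence $\gamma=\beta\varepsilon\le C_n\lambda^{(n+1)/(2n+1)}$. \eop

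Theorem \ref{main} concerns common time-invariant filters. We now show that, in the worst case over graphs, far more general linear protocols can save at most the factor $\ln^2N$ in Corollary \ref{cor}. In a \emph{general linear protocol}, agent $i$ runs
\[
dz_i=A_i(t)z_i\,dt+\sum_{j\in\mathcal N_i}B_{ji}(t)\,dY_{ji},\qquad z_i(0)=0\in\mathbb R^{n_i},
\]
and $x_i(t)-x_i(0)$ is the first component of $z_i(t)$. The coefficients are deterministic, measurable and locally bounded, and may depend on the agent, the edge and the whole graph. At finitely many fixed times, $z_i$ may also be multiplied by a fixed matrix. The staged protocol is of this kind.

\begin{theorem}\label{cone}
Let $G$ be the undirected path with an even number $N$ of nodes. Let $x_i(0)=1$ for $i\le N/2$ and $x_i(0)=-1$ otherwise. Then every general linear protocol satisfies
\[
E|\delta(t)|^2\ge\Big(1-\frac{4t}N\Big)|\delta(0)|^2 .
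\]
In particular, halving the mean square disagreement takes time at least $N/8$.
\end{theorem}

\pf Stack $x(0),z_1,\dots,z_N$ into a vector $X$. For each directed edge $e=(j,i)$, write $x_j-x_i=c_e^TX$. The closed loop has the form $dX=\mathcal AX\,dt+\sum_e\mathcal B_e\,dY_e$. With $\bar{\mathcal A}=\mathcal A+\sum_e\mathcal B_ec_e^T$, the matrix $S=EXX^T$ satisfies, between the resets,
\[
\dot S=\bar{\mathcal A}S+S\bar{\mathcal A}^T+\sum_e(c_e^TSc_e)\,\mathcal B_e\mathcal B_e^T .
\]
Replace $dY_e$ by $c_e^TX(t-)\,d\pi_e$, where the $\pi_e$ are independent Poisson processes of unit rate. Since $\pi_e(t)-t$ is a martingale with predictable variation $t$, the equation for $S$ does not change. Neither does the effect of the resets. So we may compute $E|\delta(t)|^2$ in the jump system.

Let $t_1$ be the first jump time on the edge $(N/2+1,N/2)$. Let $t_2$ be the first jump time after $t_1$ on the edge $(N/2,N/2-1)$, and so on. By induction on $k$, before time $t_k$ the agents $1,\dots,N/2-k+1$ receive only zero measurements and stay at $1$. The increments of $t_k$ are independent unit exponentials. Hence the expected number of agents in the left half that have moved by time $t$ is at most $t$. The same holds for the right half.

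So the expected number of pairs $\{i,N+1-i\}$ still at $1$ and $-1$ is at least $N/2-2t$. Each such pair contributes at least $2$ to $|\delta(t)|^2$. Since $|\delta(0)|^2=N$, the claim follows. \eop

\begin{remark}
None of our converse results covers nonlinear protocols. In model (\ref{meas}), such a protocol could read $|x_j-x_i|$ exactly from the quadratic variation of $Y_{ji}$.
\end{remark}

\section{Networks with Balanced Directed Topology}\label{s5}

For constant gains, (\ref{static}) shows that balanced digraphs enjoy the same guarantee as undirected graphs. With memory the two classes differ. Let $\rho^b(\lambda)$ be the supremum of those $\gamma$ for which one protocol (\ref{prot}), of any order, has rate $\gamma$ on every balanced digraph with $\lambda_2\ge\lambda$.

\begin{theorem}\label{bal}
For $0<\lambda\le1$, we have $\lambda/4\le\rho^b(\lambda)\le9\lambda$.
\end{theorem}

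\pf The lower bound is (\ref{static}). Let a protocol have rate $\gamma$ on the whole class. By Lemma \ref{nec}(c) we may assume $\lambda\le1/6$. Put $\ell=\lfloor1/\lambda\rfloor-2\ge1/(2\lambda)$.

Consider the circulant digraph on $N'>k$ nodes with $\mathcal N_i=\{i+1,\dots,i+k\}$. Its Laplacian eigenvalues are $\sum_{j=1}^k(1-e^{\ii j\alpha})$, where $\alpha\in(2\pi/N')\mathbb Z$. For real $y\ne0$ and $\alpha=-2y/k^2$, this sum tends to $\ii y$ as $k\to\infty$. Every $\alpha$ can be approximated by taking $N'$ large.

Add one node joined in both directions to all others, and call the resulting balanced digraph $X$. The symmetric part of its Laplacian dominates the Laplacian of a star, so $\lambda_2(X)\ge1$. The eigenvalues above with $\alpha\notin2\pi\mathbb Z$ are shifted by $1$. Thus the eigenvalues $\theta$ of the digraphs $X$ accumulate at every point of the line $\re\theta=1$.

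Attach $\ell$ leaves by undirected edges to each node of $X$, and call the result $X'$. For $\mu\ne1$, an eigenvector of $X'$ with eigenvalue $\mu$ and value $\psi_i$ at node $i$ has value $\psi_i/(1-\mu)$ at the leaves of $i$. It follows that $\mu$ is an eigenvalue of $X'$ if and only if
\[
\varphi(\mu)=\mu+\frac{\ell\mu}{1-\mu}
\]
is an eigenvalue of $X$. The same holds for the symmetric parts of the Laplacians. On $(0,1)$, $\varphi$ is positive and increasing, with $\varphi(1/(\ell+2))<1$. Hence $\lambda_2(X')\ge1/(\ell+2)\ge\lambda$.

By Lemma \ref{nec}(a), the nonconstant rational function
\[
\Phi=1-\varphi(-g)=1+g+\frac{\ell g}{1+g}
\]
omits on $\Pi$ all values $1-\theta$, where $\theta$ is a nonzero eigenvalue of some $X$. Its image is open, so it omits the imaginary axis and $\infty$. As $\Phi(0)=1$, we get $\re\Phi>0$ on $\Pi$. Then (\ref{SP}) gives $\Phi(s)\le1+s/\gamma$ for $s\ge0$.

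Since $\Phi$ has no pole in $\Pi$, $g$ is finite and different from $-1$ on $[0,\infty)$. As $g(0)=0$, we have $g>-1$ there. At $s=\gamma\ell/2$ we obtain $g+\ell g/(1+g)\le\ell/2$, so $-1<g(s)<1$. Lemma \ref{nec}(c) now gives $2\gamma\ell\le9$, and hence $\gamma\le9\lambda$. \eop

\section{Examples}\label{s6}

\textbf{Example 6.1} Take one memory state, $K(s)=a+b/(s+p)$, with $a\ge0$ and $b,p>0$. The standard formula for a second-order system gives
\[
\mu\|h_\mu\|_0^2=\frac a2+\frac b{2(p+a\mu)} .
\]
Heavy-ball momentum is the case $a=0$. On a cycle, Lemma \ref{nec}(b) then requires $b/p\le2$. The slower root of $s^2+ps+b\lambda_2$ decays at a rate of at most $2b\lambda_2/p\le4\lambda_2$. So heavy-ball momentum does not improve the order of the rate. Our design with $n=1$ keeps the direct term:
\[
K(s)=a+\frac{a^2\lambda^{1/3}}{s+a\lambda^{2/3}} .
\]
By Theorems \ref{lti} and \ref{main}, it has the best order, $\lambda^{2/3}$, that one state allows on $\mathcal G_\lambda$.

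\textbf{Example 6.2} Consider a large number $N$ of agents on a path, with $\lambda=1/(4N^2)$. By (\ref{static}) and Theorem \ref{staged}, times of the following orders suffice to halve the mean square disagreement. They are in units of $\sigma^2$.
\begin{center}
\begin{tabular}{c|ccccc}
memory states per agent&$0$&$1$&$2$&$3$&$\lceil\frac12\ln N\rceil$\\\hline
time&$N^2$&$N^{4/3}$&$N^{6/5}$&$N^{8/7}$&$N\ln^2N$
\end{tabular}
\end{center}
For even $N$, Theorem \ref{cone} shows that no general linear protocol can guarantee a time below $N/8$.

\section{Conclusion}\label{s7}

On fixed unweighted undirected networks, the rate $\lambda_2/\sigma^2$ of constant gains is not a limit imposed by multiplicative noises. We have found the exact order of the best worst-case rate of a common linear filter, both for each fixed number of states and without a bound on that number. In the worst case over balanced digraphs, the constant gain is already of optimal order among such filters. Three questions remain open: the dependence of $C_n$ on $n$ in (\ref{mainn}), whether common time-varying filters can remove the two logarithms, and how much acceleration survives under switching topologies.

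\begin{thebibliography}{99}\small

\bibitem{Even} M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massouli\'e and A. Taylor, A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip, arXiv:2106.07644, 2021.

\bibitem{HM} M. Huang and J. H. Manton, Coordination and consensus of networked agents with noisy measurements: stochastic algorithms and asymptotic behavior, \emph{SIAM J. Control Optim.} 48 (2009).

\bibitem{Jain} P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli and A. Sidford, Accelerating stochastic gradient descent for least squares regression, \emph{Proc. COLT}, 2018.

\bibitem{Kid} R. Kidambi, P. Netrapalli, P. Jain and S. M. Kakade, On the insufficiency of existing momentum schemes for stochastic optimization, \emph{Proc. ICLR}, 2018.

\bibitem{LW} T. Li and J. Wang, Distributed averaging with random network graphs and noises, \emph{IEEE Trans. Inform. Theory} 64 (2018); arXiv:1702.03478.

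\bibitem{LWZ} T. Li, F. Wu and J.-F. Zhang, Multi-agent consensus with relative-state-dependent measurement noises, \emph{IEEE Trans. Automat. Control} 59 (2014); arXiv:1306.5044.

\bibitem{LZ} T. Li and J.-F. Zhang, Mean square average-consensus under measurement noises and fixed topologies: necessary and sufficient conditions, \emph{Automatica} 45 (2009).

\bibitem{LO} R. Lyons and S. Oveis Gharan, Sharp bounds on random walk eigenvalues via spectral embedding, \emph{Int. Math. Res. Not.} (2018).

\bibitem{MGS} S. Muthukrishnan, B. Ghosh and M. H. Schultz, First- and second-order diffusive methods for rapid, coarse, distributed load balancing, \emph{Theory Comput. Syst.} 31 (1998).

\bibitem{NL} Y.-H. Ni and X. Li, Consensus seeking in multi-agent systems with multiplicative measurement noises, \emph{Systems Control Lett.} 62 (2013); arXiv:1302.6685.

\bibitem{OM} R. Olfati-Saber and R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, \emph{IEEE Trans. Automat. Control} 49 (2004).

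\bibitem{Ol} A. Olshevsky, Linear time average consensus and distributed optimization on fixed graphs, \emph{SIAM J. Control Optim.} 55 (2017).

\bibitem{Ta} A. Tannenbaum, Feedback stabilization of linear dynamical plants with uncertainty in the gain factor, \emph{Internat. J. Control} 32 (1980).

\bibitem{WE} J. Wang and N. Elia, Mitigation of complex behavior over networked systems: analysis of spatially invariant structures, \emph{Automatica} 49 (2013).

\bibitem{Ya} D. Yarotsky, Corner gradient descent, arXiv:2504.12519, 2025.

\bibitem{YV} D. Yarotsky and M. Velikanov, SGD with memory: fundamental properties and stochastic acceleration, arXiv:2410.04228, 2024.

\bibitem{ZLZ} X. Zong, T. Li and J.-F. Zhang, Consensus conditions of continuous-time multi-agent systems with time-delays and measurement noises, \emph{Automatica} 99 (2019); arXiv:1602.00069.

\end{thebibliography}
\end{document}
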